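# Sign Recovery with Corrupted Labels and Gaussian Features: Non-convex Losses Double the Tolerance of the Grid-Tuned LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many adversarially corrupted labels an $\ell_1$-penalized estimator can tolerate while recovering the signed support of a $k$-sparse regression vector. The loss may be any monotone, locally Lipschitz function of the residuals. We assume well-conditioned Gaussian features and Gaussian noise, consider global minimizers with bounded error, and allow the estimator to be selected from a finite list after seeing the data. For identity covariance, $p\ge 2k\to\infty$, $n\gg k^2\log p$ and coefficients above a large multiple of $\sigma/\sqrt k$, the largest tolerable proportion is asymptotically $1/\sqrt{2\pi k\log k}$ over symmetric convex losses, and exactly twice that over all losses. Huber's loss attains the first threshold, and a redescending S-estimator attains the second. We also find both thresholds for correlated features under an incoherence condition. The trimmed LASSO analyzed by Maurya, Barik and Honorio (2026) falls short of both by an unbounded factor, and its incoherence requirement must grow by a factor $\sqrt k$.

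## 1 INTRODUCTION

A common way to make the LASSO robust is to keep the $\ell_1$ penalty and change the loss. Proposed replacements include Huber's loss (Dalalyan and Thompson, 2019), trimmed squares (Alfons et al., 2013) and robust residual scales (Cohen Freue et al., 2019). On clean data, support recovery with this penalty is governed by an incoherence, or irrepresentability, condition (Zhao and Yu, 2006; Wainwright, 2009; Lee et al., 2013).

Under label corruption, the $\ell_2$ error is well studied (Dalalyan and Thompson, 2019; Diakonikolas et al., 2026), but less is known about the support. Nguyen and Tran (2013) recover it with a corruption proportion close to one, when the corruption is fixed independently of the features. Chen et al. (2013) show that one corrupted sample defeats a broad class of convex programs, but their adversary alters the features. Against that stronger adversary, algorithms based on trimmed inner products or gradients tolerate proportions of order $1/(\sqrt k\log p)$ (Chen et al., 2013) and $1/(\sqrt k\log(np))$ (Liu et al., 2019). Influence functions of penalized estimators and breakdown points of variable selection appear in Öllerer et al. (2015) and Werner (2021).

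**Motivation** Maurya et al. (2026) advocate a non-convex loss for exact support recovery. They state that every integral KKT point of the trimmed LASSO has the correct support when an $\varepsilon$-proportion of the labels is corrupted and the incoherence margin satisfies $\kappa\gg\varepsilon\log(1/\varepsilon)$. Their proof also needs $\sqrt k\,\varepsilon\log(1/\varepsilon)$ to be small. We ask how far such a guarantee can be extended by a better analysis or a better loss, and how much non-convexity contributes. We know of no earlier limit on support recovery under label corruption that covers arbitrary losses.

### 1.1 Main contributions and discussion

Our results concern well-conditioned Gaussian features. They are expressed through a margin $\delta\asymp\kappa/\sqrt k$, which equals $1/\sqrt k$ for identity covariance. They are asymptotic, with $\delta\to0$ and $\kappa^2\log p\to\infty$. Define

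$$\varepsilon_\delta=\frac{\delta}{2\sqrt{\pi\log(1/\delta)}}.$$

1. **A limit for every loss:** Above $2\varepsilon_\delta$, no monotone, locally Lipschitz loss has a global minimizer with the correct signs and bounded error. For symmetric convex losses, the limit is $\varepsilon_\delta$ (Theorem 1). The adversary needs to know neither the loss nor the regularization parameter. The result holds for any signal strength and any sample size with $n\varepsilon_\delta\to\infty$.

2. **Both limits are attained:** Given $n\gg k\delta^{-2}\log p$ and a minimum weight condition, Huber's loss succeeds below $\varepsilon_\delta$. A non-convex loss succeeds below $2\varepsilon_\delta$ at most points of a fixed finite grid of regularization parameters (Theorem 2). An outlier can reverse the score of its sample under a convex loss. Under a redescending loss, it can do so at only one scale of the grid, and at the other scales it does at most half as much damage.

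3. **Trimmed squares are suboptimal:** At the same sample sizes, the trimmed LASSO has no correct KKT point once $\varepsilon\log(1/\varepsilon)$ exceeds $\delta$ by a constant factor (Theorem 3). It therefore needs $\kappa\gtrsim\sqrt k\,\varepsilon\log(1/\varepsilon)$.

Table 1: Tolerable corruption for identity covariance, as $k\to\infty$

| Loss | Proportion |
|---|---|
| Trimmed squares | at most $2/(\sqrt k\log k)$ |
| Best symmetric convex loss | $1/\sqrt{2\pi k\log k}$ |
| Best loss | $2/\sqrt{2\pi k\log k}$ |

These are limits on the minimizers themselves, and they are not information-theoretic. For example, thresholding the estimator of Dalalyan and Thompson (2019) recovers strong signals at larger proportions.

## 2 DATA GENERATION PROCESS

The rows $X_i$ of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors. The clean labels are $X\theta^*+\sigma e$, where $\sigma>0$ and $e\sim\mathcal N(0,I_n)$ is independent of $X$. The vector $\theta^*$ has support $S$ of size $k\ge1$, and $s=\operatorname{sign}(\theta^*_S)$. We write $X^j$ for the $j$-th column of $X$, and $X^S$ for the columns in $S$.

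**Corruption Model:** An adversary who knows the model and the clean data selects $a\in\mathbb R^n$ with at most $\varepsilon n$ non-zero entries. We observe $X$ and

$$y=X\theta^*+\sigma e+a .$$

All parameters may vary with $n$, and "with high probability" means with probability tending to one. The variable $g$ is standard normal, with density $\phi$ and distribution function $\Phi$. We set $\gamma=\mathbb E|g|=\sqrt{2/\pi}$, and $\mathbf 1_i$ denotes the $i$-th basis vector.

## 3 A GENERAL PENALIZED FORMULATION

For $\lambda>0$, we consider

$$\min_{\theta\in\mathbb R^p}\ L(y-X\theta)+\lambda\|\theta\|_1. \tag{1}$$

**Definition 1** (Loss). A *loss* is a locally Lipschitz function $L:\mathbb R^n\to[0,\infty)$ such that $L(r)\le L(r')$ whenever $|r_i|\le|r_i'|$ for all $i$. It is *symmetric convex* if it is also convex and invariant under permutations.

A loss need not be a sum over samples. Trimmed sums and the median of the squared residuals both qualify.

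**Definition 2** (Correct solution). A vector $\hat\theta$ is *$R$-correct* if $\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^*)$ and $\|\hat\theta-\theta^*\|_2\le R$.

The radius $R$ is finite but may grow arbitrarily fast with $n$.

A general loss may have many minimizers and many subgradients. To obtain a single dual vector, we differentiate the optimal value of the problem restricted to $S$:

$$V(y)=\min_{\vartheta\in\mathbb R^S}L(y-X^S\vartheta)+\lambda\|\vartheta\|_1 .$$

For $y$ in a bounded set, the minimizers lie in a bounded set. Hence $V$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

**Lemma 1.** *Suppose that $\psi=\nabla V(y)$ exists and that a global minimizer $\hat\theta$ of (1) has the signs of $\theta^*$. Let $r=y-X\hat\theta$. Then:*

1. *$(X^S)^T\psi=\lambda s$, and $|\langle X^l,\psi\rangle|\le\lambda$ for all $l\notin S$.*
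2. *$r_i\psi_i\ge0$ for all $i$.*
3. *If $L$ is symmetric convex and $|r_i|>|r_l|$, then $|\psi_i|\ge|\psi_l|$.*

*Proof.* For small $h\in\mathbb R^S$, the candidate $\hat\theta_S+h$ gives $V(y+X^Sh)\le V(y)+\lambda\langle s,h\rangle$. Global optimality gives $V(y-tX^l)+\lambda|t|\ge V(y)$ for all real $t$. Differentiating proves the first claim.

Next, $V(y+th)-V(y)\le L(r+th)-L(r)$ for all $h\in\mathbb R^n$. Thus $\langle\psi,h\rangle\le0$ whenever $L(r+th)\le L(r)$ for small $t>0$. The choice $h=-r_i\mathbf 1_i$ proves the second claim.

For the third, take $\chi=\pm1$ and $h=-\operatorname{sign}(r_i)\mathbf 1_i+\chi\mathbf 1_l$. At $t=|r_i|-\chi r_l>0$, the vector $r+th$ is a signed permutation of $r$, so it has the same loss. By convexity, $L(r+th)\le L(r)$ for all smaller $t>0$. Therefore $\chi\psi_l\le\operatorname{sign}(r_i)\psi_i$. □

## 4 LIMITS OF SUPPORT RECOVERY

We first define the margin. Let

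$$\zeta^*=\Sigma_{\cdot S}\Sigma_{SS}^{-1}s\in\mathbb R^p,\qquad D^2=s^T\Sigma_{SS}^{-1}s,\qquad \nu_j^2=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj},$$

$$\kappa=1-\max_{j\notin S}|\zeta_j^*|,\qquad \delta=\min_{j\notin S}\frac{1-|\zeta^*_j|}{\nu_jD}.$$

Here $\kappa$ is the mutual incoherence margin for the sign pattern $s$. For $j\notin S$, we also use

$$u=X^S\Sigma_{SS}^{-1}s/D,\qquad z^j=(X^j-X^S\Sigma_{SS}^{-1}\Sigma_{Sj})/\nu_j.$$

Each of these is a standard Gaussian vector in $\mathbb R^n$, and $z^j$ is independent of $X^S$.

**Assumption 1** (Conditioning). We have $p\ge2k$ and $\alpha_1I\preceq\Sigma\preceq\alpha_2I$ for fixed $\alpha_1,\alpha_2>0$.

**Assumption 2** (Incoherence). We have $\kappa>0$, $\kappa^2\log p\to\infty$ and $\delta\to0$.

**Assumption 3** (Sample Size). We have $n\delta^2/(k\log p)\to\infty$.

Assumption 1 gives $k/\alpha_2\le D^2\le k/\alpha_1$ and $\kappa/\sqrt{\alpha_2}\le\delta D\le\kappa/\sqrt{\alpha_1}$. In particular, Assumption 2 holds when $\kappa$ is a positive constant and $k\to\infty$.

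**Theorem 1.** *Let Assumptions 1 and 2 hold and $n\varepsilon_\delta\to\infty$. Fix $\eta\in(0,1)$ and any radius $R$. Consider a deterministic list of $J$ pairs $(L,\lambda)$ with $\log J=o(\kappa^2\log p)$, and suppose that either*

1. *$\varepsilon\ge2(1+\eta)\varepsilon_\delta$, or*
2. *$\varepsilon\ge(1+\eta)\varepsilon_\delta$ and every loss in the list is symmetric convex.*

*In each case there is an adversary, not depending on the list, such that with high probability no pair in the list has an $R$-correct global minimizer.*

The adversary chooses the corrupted samples so that the remaining ones violate incoherence in conditional mean. Lemma 1 then shows that the corrupted samples cannot offset this violation.

*Proof.* **The adversary.** Let $j$ attain the minimum in the definition of $\delta$. After changing the sign of $X^j$ if necessary, $\zeta^*_j\ge0$. Write $z=z^j$. Set $d=(1+\eta/2)\delta$ in case 1, and $d=(1+\eta/2)\delta/2$ in case 2.

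The map $t\mapsto\phi(t)/\Phi(t)=\mathbb E[g\mid g>-t]$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $T$ be its inverse, and define

$$O=\{i:\operatorname{sign}(u_i)z_i\le-T(d|u_i|)\},\qquad K=[n]\setminus O,\qquad\xi=z-du .$$

Choose a deterministic $M$ so large that, with high probability,

$$\max_i\ \big(\sigma|e_i|+R\|X_i\|_2\big)<M/2. \tag{2}$$

Set $a_i=-M\operatorname{sign}(u_i)$ on $O$ and $a_i=0$ on $K$. By Lemma 3 in the appendix, $q=\mathbf P(i\in O)\sim d/\sqrt{\pi\log(1/d)}$. Since $nq\to\infty$, we have $|O|\le\varepsilon n$ with high probability. We analyze this vector $a$; on the rare event that it exceeds the budget, the actual adversary does nothing.

**The clean samples.** Condition on $\mathcal F=(X^S,e,O)$, which determines $y$. For $i\in K$, the variable $\operatorname{sign}(u_i)z_i$ is a standard normal conditioned to exceed $-T_i$, where $T_i=T(d|u_i|)$. Its mean is $d|u_i|$. After centering, its log-moment generating function is

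$$\frac{t^2}2+\log\Phi(T_i+t)-\log\Phi(T_i)-t\,\frac{\phi(T_i)}{\Phi(T_i)}\le\frac{t^2}2,$$

because $\log\Phi$ is concave. Thus, given $\mathcal F$, the variables $(\xi_i)_{i\in K}$ are independent, centered and 1-sub-Gaussian.

**The corrupted samples.** Since $x=\mathbb E[g\mid g>-T(x)]>-T(x)$, the variable $\xi_i$ has the sign of $-u_i$ for $i\in O$. Also, $\mathbb E[\xi_i\mid u_i]=-du_i$ and $\mathbb E[\xi_i1_{i\in K}\mid u_i]=0$. It follows that $\mathbb E[|\xi_i|1_{i\in O}]=d\gamma$.

The Gaussian tail of $\xi_i$ gives $\mathbb E[\xi_i^21_{i\in O}]=\mathcal O(q\log(1/q))=\mathcal O(d^2/q)$. By Chebyshev's inequality, $\|\xi_O\|_1/(nd\gamma)\to1$ in probability. So, with high probability,

$$\|\xi_O\|_1\ge(\delta/2)\|u\|_1. \tag{3}$$

**Consequences of a correct minimizer.** Fix a pair $(L,\lambda)$. Given $X$, the vector $y$ has a density. Hence $\psi=\nabla V(y)$ exists almost surely, and it is a function of $\mathcal F$. Suppose that (2) and (3) hold and that an $R$-correct global minimizer exists. Lemma 1 gives $\psi\ne0$ and

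$$\langle u,\psi\rangle=\lambda D,\qquad\langle z,\psi\rangle\le\lambda(1-\zeta_j^*)/\nu_j=\delta\lambda D. \tag{4}$$

By (2), each residual in $O$ has the sign of $-u_i$ and is larger in magnitude than every residual in $K$. Lemma 1 then gives $\xi_i\psi_i\ge0$ and $u_i\psi_i\le0$ on $O$. In particular, $\langle\xi_O,\psi_O\rangle\ge0$. In case 2, the third part of the lemma improves this to

$$\langle\xi_O,\psi_O\rangle\ge\|\xi_O\|_1\|\psi_K\|_\infty\ge\frac\delta2\langle u_K,\psi_K\rangle\ge\frac\delta2\lambda D .$$

By (4), $\langle\xi,\psi\rangle\le(\delta-d)\lambda D$. In both cases we conclude that

$$\langle\xi_K,\psi_K\rangle\le-\frac\eta4\,\delta D\lambda. \tag{5}$$

Lemmas 1 and 4 give $\lambda\ge\sqrt{\alpha_1\log p}\,\|\psi\|_2$, outside an event of probability at most $\exp(-p^{1/3})$. Then (5) implies

$$\langle\xi_K,\psi_K\rangle\le-\frac{\eta\kappa}4\sqrt{\frac{\alpha_1\log p}{\alpha_2}}\,\|\psi\|_2 .$$

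Given $\mathcal F$ with $\psi\neq0$, this has probability at most $p^{-c\kappa^2}$, where $c=\eta^2\alpha_1/(32\alpha_2)$. The events (2) and (3) do not depend on the pair, so a union bound over the list completes the proof. □

For identity covariance, the same limits apply to other convex penalties, including the elastic net and SLOPE.

**Proposition 1.** *Let $\Sigma=I$. In Theorem 1, replace each $\lambda\|\theta\|_1$ by a finite convex penalty $P$ that is invariant under signed permutations and uniquely minimized at $0$. With high probability, every problem in the list has a global minimizer that is not $R$-correct.*

*Proof.* Suppose that all global minimizers are $R$-correct. Define $V$ and $\psi$ using $P$, and put $\lambda=\langle X^Ss,\psi\rangle/k$. Fix $l\notin S$ and let $h=\pm\mathbf 1_l-s/k$. Let $\theta_t$, supported on $S$, attain $V(y-tXh)$.

As $t\downarrow0$, the $\theta_t$ are bounded and all their limit points are global minimizers. Hence $s_i\theta_{t,i}\ge t$ for all $i\in S$ and small $t$. Let $\theta_t^{(i)}$ be obtained by setting entry $i$ to zero and entry $l$ to $\pm|\theta_{t,i}|$. Then

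$$\theta_t+th=\theta_t+\sum_{i\in S}\frac{t}{k|\theta_{t,i}|}\big(\theta_t^{(i)}-\theta_t\big)$$

is a convex combination of signed permutations of $\theta_t$. So $P(\theta_t+th)\le P(\theta_t)$, and global optimality gives $V(y)\le V(y-tXh)$. This shows $|\langle X^l,\psi\rangle|\le\lambda$, and (4) follows.

For a minimizer $\hat\theta$, convexity gives $V(y-tX\hat\theta)\le V(y)-t(P(\hat\theta)-P(0))$ for $t\in[0,1]$, so $\psi\ne0$. Parts 2 and 3 of Lemma 1, and the rest of the proof of Theorem 1, are unchanged. □

## 5 CONSTRUCTING OPTIMAL LOSSES

We now attain both limits. Both constructions make the score close to the sign function on typical residuals, in the spirit of the minimax bias property of the median (Huber, 1964). Fix $\eta\in(0,1)$ and a positive integer $J$. In each construction, $\rho$ is even with $\rho(0)=0$.

**The convex loss.** Let $\rho'(x)=\min\{x,1\}$ for $x\ge0$, and take

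$$L(r)=\frac\sigma n\sum_i\rho(r_i/\sigma),\qquad\lambda=(1-\eta/2)\gamma/D. \tag{6}$$

This tuning uses $D$, which equals $\sqrt k$ when $\Sigma=I$.

**The non-convex loss.** We use a penalized S-estimator (Rousseeuw and Yohai, 1984; Cohen Freue et al., 2019) with a three-part score (Hampel et al., 1986). Let $\rho'(x)=\min\{Ax,1,(A-x)_+\}$ for $x\ge0$, and let $Q=8A^2$. Choose $A=A(\eta)\ge2$ so large that

$$(1+Q^{-2})^{-1/2}\,\mathbb E[g\rho'(g)]\ge(1-\eta/4)\gamma. \tag{7}$$

With $m_0=\lfloor n\,\mathbb E\rho(g)/\rho(A)\rfloor$, define

$$v(r)=\inf\Big\{v>0:\sum_i\rho(r_i/v)\le(m_0+\tfrac12)\rho(A)\Big\},$$

$$L(r)=\tfrac12v(r)^2,\qquad\lambda_l=Q^l\sigma\sqrt{\alpha_2/k},\quad l\in[J]. \tag{8}$$

Lemma 7 verifies that this is a loss. Finally, let $\Gamma=\min\{1,\|\Sigma^{-1}\|_\infty/\sqrt k\}$, where $\|\cdot\|_\infty$ is the induced matrix norm.

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold. There is a constant $C=C(\eta,J,\alpha_1,\alpha_2)$ such that, if $\min_{j\in S}|\theta_j^*|>C\sigma\Gamma$, the following hold with high probability, simultaneously for all corruptions.*

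1. *If $\varepsilon\le(1-\eta)\varepsilon_\delta$, every minimizer $\hat\theta$ for (6) satisfies $\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^*)$ and $\|\hat\theta-\theta^*\|_\infty\le C\sigma\Gamma$.*
2. *If $\varepsilon\le2(1-\eta)\varepsilon_\delta$, the same holds for every global minimizer for (8), for all but at most $2/\eta$ indices $l\in[J]$.*

The exceptional indices depend on the corruption. When $J>4/\eta$, a majority of the grid returns the true sign pattern, so a correct fit can be selected from the data. Theorem 1 shows that no such selection takes symmetric convex losses past $\varepsilon_\delta$.

For $\Sigma=I$, Theorem 2 needs $n\gg k^2\log p$. When $\varepsilon\asymp\varepsilon_\delta$, its error bound is $\mathcal O(\sigma\varepsilon\sqrt{\log(1/\varepsilon)})$. For comparison, Maurya et al. (2026), who allow sub-Gaussian features, state an error of order $\varepsilon\log(1/\varepsilon)$ with $n\gtrsim k^3\log p/(\varepsilon\log(1/\varepsilon))^2$.

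In the proofs, we write

$$\Delta=\theta^*-\hat\theta,\quad\|\Delta\|_\Sigma^2=\Delta^T\Sigma\Delta,\quad\omega^2=\sigma^2+\|\Delta\|_\Sigma^2,\quad r^0=\sigma e+X\Delta,\quad r=r^0+a.$$

All $o_P$ terms are uniform over the corruption and over the vectors considered. Let $w^*$ equal $\Sigma_{SS}^{-1}s$ on $S$ and zero elsewhere. Then $\|w^*\|_\Sigma=D$, and $\Sigma w^*=\zeta^*$ is a subgradient of the $\ell_1$-norm at $\theta^*$. Together with the triangle inequality, this gives

$$\|\theta^*\|_1-\|\hat\theta\|_1\le\min\Big\{D\|\Delta\|_\Sigma,\ \ 2\sqrt{k/\alpha_1}\,\|\Delta\|_\Sigma-\|\Delta\|_1\Big\}. \tag{9}$$

**Lemma 2.** *Let Assumptions 1–3 hold and $\varepsilon\le2\varepsilon_\delta$. Fix either function $\rho$ above and constants $B\geq 1$, $c>0$. There is a constant $C_1$ such that, with high probability, the following holds whenever*

$$\frac1nX^T\rho'(r/v)=\mu\zeta,\quad\zeta\in\partial\|\hat\theta\|_1,\quad0<\mu D\le1,\quad\|\Delta\|_1\le B\sqrt k\,\omega,\quad\frac1B\le\frac\omega v\le B .$$

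*First, $\|\Delta\|_\infty\le C_1\omega\Gamma$. Second, $\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^*)$ if, in addition, $\min_{j\in S}|\theta^*_j|>C_1\omega\Gamma$ and*

$$\max_{j\notin S}\frac1n\sum_i\beta_i|z_i^j|\le(\mu D-c)\delta,\qquad\text{where }\beta_i=|\rho'(r_i/v)-\rho'(r_i^0/v)|. \tag{10}$$

*Proof.* Let $c_\rho=\mathbb E[g\rho'(\omega g/v)]$. It is bounded below by a positive constant, since $\omega/v\in[1/B,B]$. For fixed $\Delta$ and $v$, Gaussian regression on $r_i^0$ gives $\mathbb E[X_i\rho'(r_i^0/v)]=c_\rho\Sigma\Delta/\omega$.

We have $\beta_i\le2$, and $\beta_i=0$ on clean samples. Lemmas 5 and 6 therefore give

$$\|\mu\zeta-c_\rho\Sigma\Delta/\omega\|_\infty=\mathcal O(\delta).$$

Both $\mu$ and $\delta$ are $\mathcal O(k^{-1/2})$, so $\|\Sigma\Delta\|_\infty=\mathcal O(\omega/\sqrt k)$. Also $\|\Delta\|_\infty\le\omega/\sqrt{\alpha_1}$. This proves the first claim.

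Under the minimum weight condition, it follows that $\operatorname{sign}(\hat\theta_S)=\zeta_S=s$. Let $\Lambda=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}\succ0$. For $j\notin S$, the same Gaussian regression gives

$$\mu(\zeta_j-\zeta_j^*)=\frac{\nu_j}n\langle z^j,\rho'(r/v)\rangle=-\frac{c_\rho}\omega(\Lambda\hat\theta_{S^c})_j+\nu_jE_j,$$

where $|E_j|\le(\mu D-c/2)\delta$ by Lemma 5 and (10). Multiply by $\hat\theta_j$, sum over $j\notin S$, and discard the non-positive quadratic term. We obtain

$$\mu D\delta\sum_{j\notin S}\nu_j|\hat\theta_j|\le\mu\sum_{j\notin S}(1-|\zeta_j^*|)|\hat\theta_j|\le(\mu D-c/2)\,\delta\sum_{j\notin S}\nu_j|\hat\theta_j| .$$

Hence $\hat\theta_{S^c}=0$. □

*Proof of Theorem 2, part 1.* Let $O$ be the support of $a$. We have $\|r\|_1/n-\sigma/2\le L(r)\le\|r\|_1/n$, and $\|e\|_1\le n$ with high probability. Comparing $\hat\theta$ with $\theta^*$ gives

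$$\frac1n\|X\Delta\|_1-\frac2n\|(X\Delta)_O\|_1-3\sigma\le\lambda(\|\theta^*\|_1-\|\hat\theta\|_1).$$

Put $x=\|\Delta\|_\Sigma$ and $N=\|\Delta\|_1/\sqrt k$. Lemma 5 and homogeneity give $\|X\Delta\|_1/n\ge\gamma x-o_P(1)N$. By Bernstein's inequality, the largest entry of $X^TX/n-\Sigma$ in magnitude is $\mathcal O_P(\sqrt{\log p/n})=o_P(1/k)$. The Cauchy–Schwarz inequality then gives $\|(X\Delta)_O\|_1/n\le\sqrt\varepsilon\,(x+N)$. Thus

$$(\gamma-o_P(1))x-o_P(1)N-3\sigma\le\lambda(\|\theta^*\|_1-\|\hat\theta\|_1).$$

Since $\lambda\sqrt k\asymp1$, the second bound in (9) yields $N=\mathcal O(x+\sigma)$. The first bound then yields $(\eta\gamma/2-o_P(1))x\le4\sigma$.

Consequently $\omega\asymp\sigma$, and Lemma 2 applies with $v=\sigma$ and $\mu=\lambda$. By Lemma 6 and $\beta_i\le2$, the left side of (10) is at most $((1-\eta)\gamma+o_P(1))\delta$. As $\mu D=(1-\eta/2)\gamma$, condition (10) holds with $c=\eta\gamma/4$. □

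*Proof of Theorem 2, part 2.* Fix $l$, and write $\lambda=\lambda_l$ and $\tau=\tau_l=\lambda_lD$. Then $Q\sigma\le\tau=\mathcal O(\sigma)$.

**The scale.** Consider the set of $\Delta$ with $\|\Delta\|_1\le3\sqrt{k/\alpha_1}\,\omega$. The function $\rho$ is bounded and Lipschitz, and $\varepsilon\to0$. By Lemma 5, for each fixed $t>0$ and uniformly on this set,

$$\frac1n\sum_i\rho\Big(\frac{r_i}{t\omega}\Big)=\mathbb E\rho(g/t)+o_P(1).$$

The expectation is strictly decreasing in $t$, and $(m_0+\frac12)\rho(A)/n\to\mathbb E\rho(g)$. This gives the first statement below for $v=v(r)$. The second follows from Lemma 5 applied to the bounded Lipschitz function $x\rho'(x)$:

$$v=(1+o_P(1))\,\omega,\qquad\frac1n\sum_i\frac{r_i}v\rho'\Big(\frac{r_i}v\Big)=\mathbb E[g\rho'(g)]+o_P(1). \tag{11}$$

**Locating the minimizer.** At $\Delta=0$, (11) shows that the loss is at most $\sigma^2$. Since $L\ge0$, any global minimizer satisfies, by (9),

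$$\|\Delta\|_1\le2\sqrt{k/\alpha_1}\,\|\Delta\|_\Sigma+\sigma^2D/\tau\le3\sqrt{k/\alpha_1}\,\omega .$$

So (11) applies to it. It also applies to the candidate $\theta^*-\lambda w^*$. We have $\|\lambda w^*\|_\infty=\mathcal O(\sigma\Gamma)$, so for $C$ large this candidate has the signs of $\theta^*$. Its penalty is therefore $\lambda\|\theta^*\|_1-\tau^2$. With $x=\|\Delta\|_\Sigma$, comparing the two objective values and using (9) gives

$$\frac{1-o_P(1)}2(\sigma^2+x^2)-\tau x\le\frac{1+o_P(1)}2(\sigma^2+\tau^2)-\tau^2 .$$

Thus $(x-\tau)^2\le o_P(1)(x^2+\tau^2)$. It follows that $v=(1+o_P(1))\sqrt{\sigma^2+\tau^2}$, and in particular $v\in[\tau/2,2\tau]$.

By Lemma 7, stationarity takes the form required in Lemma 2, with $\mu=\frac{\lambda}{nv}\sum_i(r_i/v)\rho'(r_i/v)$. Equations (7) and (11) give

$$(1-\eta/4)\gamma-o_P(1)\le\mu D\le\gamma+o_P(1).$$

**Counting the bad scales.** If $|a_i|\le v/A$, then $\beta_i\le1$ because $\rho'$ is $A$-Lipschitz. If $|a_i|\ge2Av$, then one of $\rho'(r_i/v)$ and $\rho'(r_i^0/v)$ is zero, and again $\beta_i\le1$. So $\beta_i>1$ is possible only on

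$$I_l=\{i:\ \tau_l/(2A)<|a_i|<4A\tau_l\}.$$

Since $Q=8A^2$, the sets $I_1,\dots,I_J$ are disjoint. At most $2/\eta$ of them have more than $\eta\varepsilon_\delta n$ elements. For any other index $l$, apply Lemma 6 to the support of $a$ and to $I_l$. The left side of (10) is then at most

$$\Big(\big(2(1-\eta)+\eta\big)\frac\gamma2+o_P(1)\Big)\delta=\big((1-\eta/2)\gamma+o_P(1)\big)\delta .$$

Condition (10) holds with $c=\eta\gamma/8$, and Lemma 2 completes the proof. □

## 6 KKT POINTS OF THE TRIMMED LASSO

We return to the formulation of Maurya et al. (2026), in which $m=(1-\varepsilon)n$ is an integer:

$$\min_{\theta\in\mathbb R^p,\ b\in[0,1]^n,\ \sum_ib_i=m}\ \frac1{2m}\sum_ib_i(y_i-\langle X_i,\theta\rangle)^2+\lambda\|\theta\|_1. \tag{12}$$

Minimizing over $b$ gives a loss, so Theorem 1 applies. For this problem, we can use fewer corruptions and also rule out every KKT point.

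**Theorem 3.** *Let Assumptions 1, 2 and 3 hold. Fix $\eta\in(0,1)$ and any radius $R$. Suppose that $\varepsilon\to0$ and $\varepsilon\log(1/\varepsilon)\ge(1+\eta)\delta$. There is an adversary such that, for any deterministic choice of $\lambda>0$, with high probability no KKT point of (12) is $R$-correct.*

*Proof.* Take $j$, $z$ and $M$ as in the proof of Theorem 1. Let $O$ consist of the $\varepsilon n$ samples with the smallest products $u_iz_i$, and let $K$ be its complement. Set $a_i=M$ on $O$ and $a_i=0$ on $K$.

We have $\mathbf P(u_iz_i<-t)\ge\Phi(-\sqrt t)^2=e^{-(1+o(1))t}$ as $t\to\infty$, and $n\varepsilon\ge n\delta^2\to\infty$. Hence, for each fixed $c\in(0,1)$, with high probability all products in $O$ are below $-c\log(1/\varepsilon)$. Moreover, $\langle u,z\rangle=\mathcal O_P(\sqrt n)=o_P(n\delta)$. Therefore, with high probability,

$$d:=\langle u_K,z_K\rangle/\|u_K\|_2^2\ge(1+\eta/2)\delta .$$

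Put $\xi=z_K-du_K$, which is orthogonal to $u_K$.

At a KKT point, $b$ minimizes the linear function $\sum_ib_ir_i^2$ over its constraint set. If the point is $R$-correct, (2) forces $b$ to be the indicator of $K$. Let $W$ be the submatrix of $X$ with rows $K$ and columns $S$, and let $\Pi$ be the projection onto its column space. The matrix $W$ has full column rank almost surely, as $m>k$. Stationarity on $S$ shows that $r_K/m$ equals

$$\psi=\frac\sigma m(I-\Pi)e_K+\lambda W(W^TW)^{-1}s .$$

Extended by zero on $O$, this non-zero vector is a function of $(X^S,X^j,e)$. Stationarity also gives part 1 of Lemma 1, and hence (4). By Lemma 4, outside an event of vanishing probability, an $R$-correct KKT point implies

$$\langle\xi,\psi\rangle\le-\frac\eta2\delta D\lambda\le-\frac{\eta\kappa}2\sqrt{\frac{\alpha_1\log p}{\alpha_2}}\,\|\psi\|_2. \tag{13}$$

Now $X^S-us^T/D$ has independent, identically distributed centered Gaussian rows, and it is independent of $(u,z)$. Given $(u,z)$, the law of $(W,e_K)$ is thus invariant under orthogonal maps of $\mathbb R^K$ that fix $u_K$. The same is then true of $\psi$, so

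$$\mathbb E\big[\langle\xi,\psi\rangle^2/\|\psi\|_2^2\ \big|\ u,z\big]\le\|\xi\|_2^2/(m-1)=\mathcal O_P(1).$$

Since $\kappa^2\log p\to\infty$, the probability of (13) tends to zero. □

**Example.** Let $k\to\infty$, $p=k^{10}$, $n=k^5$, $\sigma=1$ and $\kappa=1/\log\log k$. Let $\theta^*$ be the indicator vector of $S$. Take independent standard normal features, except that one feature $j\notin S$ is

$$X_{ij}=\frac{1-\kappa}k\sum_{l\in S}X_{il}+z_i,$$

with $z_i$ an independent standard normal. Then $\Sigma_{SS}=I$, $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=1-\kappa$ and $\delta=\kappa/\sqrt k$. Choose $\varepsilon$ so that $\varepsilon\log(1/\varepsilon)\sim2\delta$.

Here $\kappa\gg\varepsilon\log(1/\varepsilon)$ and $\sqrt k\,\varepsilon\log(1/\varepsilon)\to0$. The sample size and minimum weight conditions of Maurya et al. (2026) also hold. By Theorem 3, with high probability no KKT point satisfies the conclusion of their Theorem 1. That theorem therefore cannot hold with constants independent of $k$, even with the smallness condition used in its proof.

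## 7 CONCLUSION AND FUTURE DIRECTION

For well-conditioned Gaussian features and a vanishing margin $\delta$, we identified the corruption proportion at which $\ell_1$-penalized minimizers stop recovering signs. With tuning over a finite list, it is $\varepsilon_\delta$ for symmetric convex losses and $2\varepsilon_\delta$ in general. Trimmed squares lose at least a further factor of order $\sqrt{\log(1/\delta)}$.

Three questions remain open. We do not know whether one deterministic pair $(L,\lambda)$ can reach $2\varepsilon_\delta$ without a grid. We have not shown that the minimizers for (8) can be computed in polynomial time. Finally, our comparisons are asymptotic and do not rank the losses at small $k$.

## References

Alfons, A., Croux, C., and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *Annals of Applied Statistics*, 7(1):226–248.

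Chen, Y., Caramanis, C., and Mannor, S. (2013). Robust sparse regression under adversarial corruption. In *ICML*, pages 774–782. See also arXiv:1301.2725.

Cohen Freue, G. V., Kepplinger, D., Salibián-Barrera, M., and Smucler, E. (2019). Robust elastic net estimators for variable selection and identification of proteomic biomarkers. *Annals of Applied Statistics*, 13(4):2065–2090.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. In *NeurIPS*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101.

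Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J. D., Sun, Y., and Taylor, J. E. (2013). On model selection consistency of regularized M-estimators. arXiv:1305.7477.

Liu, L., Li, T., and Caramanis, C. (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

Maurya, D., Barik, A., and Honorio, J. (2026). Robust estimation of a sparse linear model: Provable guarantees with non-convexity. In *AISTATS*.

Nguyen, N. H. and Tran, T. D. (2013). Robust lasso with missing and grossly corrupted observations. *IEEE Transactions on Information Theory*, 59(4):2036–2058.

Öllerer, V., Croux, C., and Alfons, A. (2015). The influence function of penalized regression estimators. arXiv:1501.01208.

Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, pages 256–272. Springer.

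Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

Werner, T. (2021). Trimming stability selection increases variable selection robustness. arXiv:2111.11818.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563.

## A Auxiliary Lemmas and Proofs

**Lemma 3.** *As $d\downarrow0$, $\ \mathbb E\,\Phi(-T(d|g|))\sim d/\sqrt{\pi\log(1/d)}$.*

*Proof.* As $x\downarrow0$, we have $T(x)\to\infty$ and $x\sim\phi(T(x))$, so $T(x)\sim\sqrt{2\log(1/x)}$. Mills' ratio gives $\Phi(-T(x))\sim x/\sqrt{2\log(1/x)}$. Therefore

$$d^{-1}\sqrt{2\log(1/d)}\ \Phi(-T(d|g|))\to|g|$$

pointwise. For small $d$, the left side is at most $2|g|$ on $\{|g|\le d^{-1/2}\}$. The complementary event has probability at most $2e^{-1/(2d)}$, which is negligible. Dominated convergence and $\mathbb E|g|=\sqrt{2/\pi}$ give the result. □

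The next lemma follows the converse argument of Wainwright (2009).

**Lemma 4.** *Let Assumption 1 hold, let $j\notin S$, and let $\psi$ be a function of $(X^S,X^j,e)$. For large $p$,*

$$\mathbf P\Big(\psi\ne0,\ \max_{l\notin S\cup\{j\}}|\langle X^l,\psi\rangle|\le\sqrt{\alpha_1\log p}\,\|\psi\|_2\Big)\le\exp(-p^{1/3}).$$

*Proof.* Condition on $(X^S,X^j,e)$. The $p-k-1$ inner products form a Gaussian vector whose covariance is $\|\psi\|_2^2$ times a Schur complement of $\Sigma$. This covariance dominates $\alpha_1\|\psi\|_2^2I$. The vector is thus distributed as the sum of an $\mathcal N(0,\alpha_1\|\psi\|_2^2I)$ vector and an independent shift. A shift cannot increase the Gaussian measure of a centered interval. So the probability is at most

$$\big(1-2\Phi(-\sqrt{\log p})\big)^{p-k-1}\le\exp(-p^{1/2-o(1)}).\qquad\square$$

**Lemma 5.** *Let Assumptions 1–3 hold, and put $Z_i=(e_i,X_i)$. Fix $B>0$ and a Lipschitz function $f$ with $f(0)=0$. Let $h$ range over the all-ones vector, the columns $X^j$ and the vectors $z^j$. Then*

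$$\max_h\sup_{\|w\|_1\le B\sqrt k}\Big|\frac1n\sum_ih_if(\langle Z_i,w\rangle)-\mathbb E\,h_1f(\langle Z_1,w\rangle)\Big|=o_P(\delta).$$

*Proof.* We may take $f$ to be 1-Lipschitz. Let $\ell=\lceil\log p\rceil$, and let $\chi_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for 1-Lipschitz functions $f_i$ vanishing at zero and a bounded set $\mathcal T\subset\mathbb R^n$,

$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\chi_if_i(t_i)\Big|\Big\|_{L^\ell}\le2\,\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\chi_it_i\Big|\Big\|_{L^\ell}.$$

Fix $h$ and symmetrize. Conditionally on the data, apply this inequality with $f_i(t)=h_if(t/h_i)$ and $t_i=h_i\langle Z_i,w\rangle$. The $L^\ell$ norm of the supremum in the lemma is then at most $4B\sqrt k$ times the $L^\ell$ norm of $\|n^{-1}\sum_i\chi_ih_iZ_i\|_\infty$.

Each coordinate is an average of independent centered variables with bounded sub-exponential norm. Since $\ell\le n$, Bernstein's inequality bounds its $L^\ell$ norm by $\mathcal O(\sqrt{\ell/n})$. The maxima over coordinates and over $h$ cost a factor of at most $((p+1)(2p+1))^{1/\ell}=\mathcal O(1)$. The resulting bound is $\mathcal O(\sqrt{k\log p/n})=o(\delta)$. □

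**Lemma 6.** *Let Assumptions 1–3 hold and fix $c>0$. Let $h$ range over the vectors $z^j$ and $X^j/\sqrt{\Sigma_{jj}}$. Then*

$$\max_h\ \max_{|I|\le c\,\varepsilon_\delta n}\ \frac1n\sum_{i\in I}|h_i|\le\Big(\frac{c\gamma}2+o_P(1)\Big)\delta .$$

*Proof.* Let $t=\sqrt{2\log(1/\delta)}$, so that $\varepsilon_\delta t=\gamma\delta/2$. For each $h$ and $I$, the sum is at most $c\,\varepsilon_\delta t+n^{-1}\sum_{i=1}^n(|h_i|-t)_+$. The last term has mean at most $2\phi(t)/t^2=o(\delta)$, and it is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $h$. By Gaussian concentration and a union bound, with high probability it exceeds its mean by at most $2\sqrt{\log p/n}=o(\delta)$ for every $h$. □

**Lemma 7.** *The function $L$ in (8) is a loss. Wherever $v=v(r)>0$, it is differentiable, and*

$$\nabla L(r)=\frac{v\,\rho'(r/v)}{\sum_i(r_i/v)\rho'(r_i/v)}.$$

*Proof.* Monotonicity follows from that of $\rho$ on $[0,\infty)$. We have $v(r)>0$ exactly on the open set where $r$ has more than $m_0$ non-zero entries. There, $\sum_i\rho(r_i/v)=(m_0+\frac12)\rho(A)$.

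Consider the compact set of $x\in[0,A]^n$ with $\sum_i\rho(x_i)=(m_0+\frac12)\rho(A)$. Every such $x$ has a coordinate in $(0,A)$, so $\sum_ix_i\rho'(x_i)$ has a positive minimum on this set. Apply this with $x_i=\min\{|r_i|/v,A\}$. The root $v$ is then unique, and the implicit function theorem gives the stated formula and a bounded gradient for $v$.

Finally, let $r^\dagger$ be the $(m_0+1)$-th largest of the $|r_i|$. Choose $C_n$ with $n\rho(1/C_n)\le\rho(A)/2$. Then $v(r)\le C_nr^\dagger$, so $v$ is also continuous where it vanishes. A continuous non-negative function with bounded gradient on its positivity set is Lipschitz. Hence $L=v^2/2$ is locally Lipschitz. □
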